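# A Short Proof of the 15/14 Bound for Resilient Capacity Reservation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider reserving integer capacities on arc-disjoint $(s,t)$-paths of a directed network with non-negative costs, so that a demand $T$ can be carried after any $k$ arcs fail. For $k=1$, Brightwell, Oriolo and Shepherd proved that the minimum cost can be approximated within $\frac{15}{14}$ in polynomial time, and within no smaller factor unless P = NP. Their analysis of the algorithm reduces to finitely many small demands and ends with a table. We give a short, self-contained proof that treats all demands at once, using a greedy allocation and the inequality $(X+Y)^2\ge4XY$.

The method also shows that, unless P = NP, the best ratio for each fixed $k\ge1$ is exactly $(6k+9)/(5k+9)$.

**Keywords:** *Network flows, resilience, disjoint paths, approximation algorithms.*

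## 1 Introduction

A planner can protect traffic between two nodes by spreading it over arc-disjoint paths, leaving enough spare capacity to absorb the loss of a few of them. Brightwell, Oriolo and Shepherd [3] studied the cheapest way to do this. With fractional capacities, the problem reduces to minimum cost flows. With integer capacities it is NP-hard, and their central result is that, for one failure, the best approximation ratio available in polynomial time is $\frac{15}{14}$ unless P = NP.

For a prescribed set of paths, related allocation problems were treated by Bartholdi, Orlin and Ratliff [1] and by Bienstock and Muratore [2]; see the discussion in [3]. Li, McCormick and Simchi-Levi [7] studied disjoint paths whose arc costs depend on the path, as happens here when two paths receive different capacities. We know of no proof of the $\frac{15}{14}$ bound other than that of Brightwell, Oriolo and Shepherd.

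That proof first describes the fractional optima on a fixed set of paths. It then shows by unimodality that an integer optimum is one of two roundings of a fractional one, and estimates the rounding error to dispose of all $T\ge14$. The 23 parameter pairs that remain are handled by several further arguments and a seven-row table.

We keep the algorithm of [3], omitting one of its two roundings. We also keep its idea of splitting an optimum into two uniform layers and comparing the algorithm with each. Two things change.

1. A single property of greedy allocation gives both the shape of an optimum and the cost of the algorithm. The fractional theory is no longer needed.
2. For the smaller layer we use a cruder comparison, which contains no rounded quantity. The inequality $(X+Y)^2\ge4XY$ then settles every optimum with at least three paths at the top capacity, whatever the demand. The one remaining case is the one in which $\frac{15}{14}$ arises.

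## 2 Summary of results

We are given a digraph $D$ with non-negative rational arc costs, distinct nodes $s,t$, and positive integers $T$ and $k$. Paths are simple and directed, and the cost of a path is the sum of its arc costs.

A *reservation* consists of arc-disjoint $(s,t)$-paths $P_1,\dots,P_m$ and non-negative integers $x_1,\dots,x_m$, where capacity $x_i$ is reserved on each arc of $P_i$. If $P_i$ has cost $p_i$, the reservation costs $\sum p_ix_i$. It is *resilient* if the reserved capacities admit an $(s,t)$ flow of value $T$ after any $k$ or fewer arcs are deleted. This is equivalent to the condition

$$\text{the } x_i \text{ other than the } k \text{ largest sum to at least } T. \tag{1}$$

Indeed, $k$ arcs meet at most $k$ of the paths, so (1) is sufficient. Deleting the first arcs of the $k$ paths of largest capacity shows that it is necessary.

The problem INTEGER DIVERSE-PATH RESILIENCE asks for a cheapest resilient reservation. We write $O_I$ for the optimal cost and $\kappa$ for the maximum number of arc-disjoint $(s,t)$-paths. We assume $\kappa>k$, since otherwise there is no solution.

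Section 3 describes the algorithm. Section 4 proves the two halves of the $\frac{15}{14}$ theorem, namely Theorems 6.1 and 6.2 of [3]. Section 5, which is not needed for that proof, determines the best ratio for every $k$.

We use two outside facts.

* For $j\le\kappa$, a cheapest set of $j$ arc-disjoint $(s,t)$-paths can be found in polynomial time, as a minimum cost flow with unit capacities.
* The following problem, 2DIV-PATHS, is NP-complete [6]: given a digraph and distinct nodes $s_1,t_1,s_2,t_2$, decide whether there are an $(s_1,t_1)$-path and an $(s_2,t_2)$-path that are arc-disjoint.

## 3 Greedy Reservations on a Set of Paths

Take $j$ arc-disjoint $(s,t)$-paths and a positive integer $r$ with $(j-k)r\ge T$. Their *$r$-filling* distributes $T+kr$ units of capacity, cheapest path first, giving each path $r$ units or whatever is left. All the units are placed, since $jr\ge T+kr$. The filling is resilient, since any $k$ paths hold at most $kr$ units.

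Our first lemma is the familiar greedy rule for the continuous knapsack problem [5].

**Lemma 3.1** *The $r$-filling minimizes $\sum p_ix_i$ over all real vectors with $0\le x_i\le r$ and $\sum x_i\ge T+kr$.*

**Proof.** Let $f$ be the filling, and $p$ the cost of the last path it uses. Paths cheaper than $p$ are full and dearer ones are empty, so $(p_i-p)(x_i-f_i)\ge0$ for all $i$. Summing gives $\sum p_i(x_i-f_i)\ge p\sum(x_i-f_i)\ge0$. □

Applied to an optimal reservation, the lemma gives its shape.

**Lemma 3.2** *Let $r$ be the least value that the largest capacity takes in an optimal reservation. Then some optimal reservation has capacities $(r,\dots,r,y)$, where $r$ occurs $\ell\ge k+1$ times, $0\le y<r$, and $\ell r+y=T+kr$. (If $y=0$, the last path is omitted.)*

**Proof.** Take an optimal reservation with largest capacity $r$. At least $k+1$ of its capacities equal $r$: otherwise, lowering the $k$ largest to the level of the next would preserve (1) and optimality while reducing $r$. By (1), the capacities therefore total at least $T+kr$. So the $r$-filling of the same paths exists, and it is optimal by Lemma 3.1. It has the stated form, and $\ell\ge k+1$ because it too is optimal with largest capacity $r$. □

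**Algorithm $\mathcal B$.** For each $j=k+1,\dots,\kappa$, find a cheapest set of $j$ arc-disjoint $(s,t)$-paths and form its $r_j$-filling, where $r_j=\lceil T/(j-k)\rceil$. Output the cheapest of these fillings.

The algorithm runs in polynomial time, and we write $O_B$ for the cost of its output. The fillings are the solutions called $z^{j,k,-}$ in [3]. The algorithm $\mathcal A$ of that paper examines these and some others, so every guarantee proved below holds for $\mathcal A$ as well.

Applied to a constant vector, Lemma 3.1 bounds $O_B$.

**Lemma 3.3** *If $D$ has $j$ arc-disjoint $(s,t)$-paths of average cost $\mu$, and $\rho$ is a positive integer with $(j-k)\rho\ge T$, then $O_B\le(T+k\rho)\mu$.*

**Proof.** The $j$ paths found by $\mathcal B$ have average cost at most $\mu$. Their $r_j$-filling costs no more than placing $(T+kr_j)/j\le r_j$ units on each of them. Hence $O_B\le(T+kr_j)\mu$, and $r_j\le\rho$. □

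## 4 Reservations against One Failure

In this section $k=1$. The hardness result and its reduction come from [3]. We include them for completeness, replacing the appeal there to a structure theorem by a direct count.

**Theorem 4.1** *Unless P = NP, no polynomial time algorithm approximates* INTEGER DIVERSE-PATH RESILIENCE *with $k=1$ within a constant factor below $\frac{15}{14}$, even for $T=3$.*

**Proof.** Give all arcs of a 2DIV-PATHS instance cost zero. Add new nodes $s,t$ and arcs $(s,t)$, $(s,s_1)$, $(t_1,t)$, $(s,s_2)$, $(t_2,t)$, of costs $3,1,1,2,2$ respectively. Set $T=3$.

A positive instance gives three arc-disjoint paths of costs $2,3,4$. Capacities $2,2,1$ on these are resilient and cost 14.

Suppose the instance is negative. A resilient reservation has two or three paths. Two paths have total cost at least 5, and each needs capacity at least 3. Three paths must use all five new arcs and join $s_1$ to $t_2$ and $s_2$ to $t_1$, so each costs 3. Their two smallest capacities sum to at least 3, so the largest is at least 2 and the total is at least 5. Either way, $O_I\ge15$. □

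We come to the main theorem.

**Theorem 4.2** *For every instance with $k=1$, we have $O_B\le\frac{15}{14}O_I$.*

**Proof.** Take the optimum $(r,\dots,r,y)$ of Lemma 3.2, and put $N=T+r=\ell r+y$. Let $\alpha$ be the average cost of its first $\ell$ paths. If $y=0$, Lemma 3.3 with $\rho=r$ gives $O_B\le N\alpha=O_I$. So assume $y\ge1$, and let $\beta$ be the average cost of all $\ell+1$ paths.

The optimum places $y$ units on all its paths, and a further $r-y$ units on each of the first $\ell$. Thus

$$O_I=X\alpha+Y\beta,\qquad\text{where}\quad X=\ell(r-y),\quad Y=(\ell+1)y,\quad X+Y=N.$$

Now $T=(\ell-1)r+y$ is at most $(\ell-1)(r+y)$, and also at most $\ell r$. We may therefore apply Lemma 3.3 to the first $\ell$ paths with $\rho=r+y$, and to all $\ell+1$ paths with $\rho=r$. This gives $O_B\le(N+y)\alpha$ and $O_B\le N\beta$, whence

$$O_I\ \ge\ \Big(\frac{X}{N+y}+\frac YN\Big)O_B\ =\ \Big(1-\frac{Xy}{N(N+y)}\Big)O_B .$$

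It remains to show that $N(N+y)\ge15Xy$.

If $\ell\ge3$, then $Y\ge4y$, and so
$$N^2=(X+Y)^2\ge4XY\ge16Xy.$$

If $\ell=2$, then $r=y+1$. For otherwise $(r,r,y)$ would be the midpoint of the resilient reservations $(r-1,r-1,y+1)$ and $(r+1,r+1,y-1)$ on the same paths. Both would then be optimal, and the first would contradict the choice of $r$. Hence $X=2$ and $N=3y+2$, and
$$N(N+y)-15Xy=4(y-1)(3y-1)\ge0. \qquad\square$$

## 5 Reservations against Several Failures

Theorem 6.3 of [3], whose proof is sketched there, gives the best ratio as $\frac65$ when $k$ is part of the input. For fixed $k$, the reduction used for it gives a gap of $(6k+6)/(5k+8)$. The authors remark that their technique extends to individual values of $k$, but do not state the resulting ratios. We have not seen the following formula in print, though we have not consulted their longer report [4].

**Theorem 5.1** *For every $k\ge1$ and every instance, $O_B\le\frac{6k+9}{5k+9}\,O_I$. For each fixed $k$, no polynomial time algorithm achieves a smaller constant ratio unless P = NP, even for $T=3$.*

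**Proof.** *The upper bound.* Define $r,y,\ell,\alpha,\beta,X,Y$ as in the proof of Theorem 4.2, now with $N=X+Y=T+kr$. As before, we may assume $y\ge1$. Put $a=r-y$ and $d=\ell-k$, so that $a,d\ge1$ and $T=dr+y$.

If $a>d$ and $y\ge d$, the optimum is the midpoint of the resilient reservations $(r-1,\dots,r-1,y+d)$ and $(r+1,\dots,r+1,y-d)$, contrary to the choice of $r$. So $a\le d$ or $y<d$. In particular, $a>y$ implies $y<d$.

Set $q=y$ if $a\le y$, and $q=1$ if $a>y$, and let $\theta=a/q$. Then $q\le y\le dq$, and

$$\text{either }\ \theta\le1,\quad\text{or}\quad\theta\ge2\ \text{ and }\ d\ge2. \tag{2}$$

Since $d(r+q)\ge T$ and $(d+1)r\ge T$, Lemma 3.3 gives $O_B\le(N+kq)\alpha$ and $O_B\le N\beta$. Hence

$$O_I\ge\Big(1-\frac kH\Big)O_B,\qquad\text{where}\quad H=\frac{N(N+kq)}{Xq}.$$

We must show that $H\ge6k+9$. We have $X=q\ell\theta$ and $N\ge q(\ell\theta+\ell+1)$. Also
$$(\ell+1)(\ell+k+1)-(2k+4)\ell=(\ell-1)(\ell-k-1)\ge0.$$
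Therefore

$$\begin{aligned}
H&\ge\frac{(\ell\theta+\ell+1)(\ell\theta+\ell+k+1)}{\ell\theta}\\
&\ge\ell\theta+2\ell+k+2+\frac{2k+4}{\theta}\\
&=(k+1)\Big(6+\frac{(\theta-1)(\theta-2)}{\theta}\Big)+(\theta+2)\Big(d-1+\frac1\theta\Big).
\end{aligned}$$

By (2), the first term in the last line is at least $6(k+1)$ and the second is at least 3, as required.

*The lower bound.* We use the network from the proof of [3, Theorem 6.3], with different costs. Put $T=3$, $u=2k+3$ and $w=2k$. Take $k+1$ disjoint copies of a 2DIV-PATHS instance, with all arcs of cost zero, and let copy $i$ have terminals $s_1^i,t_1^i,s_2^i,t_2^i$. Add nodes $s,t$ and the following arcs:

* $(s,s_1^i)$ and $(t_1^i,t)$, of cost $u$, for $1\le i\le k+1$;
* $(t_2^i,s_2^{i+1})$, of cost $w$, for $1\le i\le k$;
* $(s,s_2^1)$ and $(t_2^{k+1},t)$, of cost $u+w$.

A positive instance gives $k+1$ paths of cost $2u$ and one path of cost $2u+(k+2)w$, all arc-disjoint. Reserve 2 units on each of the former and 1 unit on the latter. This is resilient, and costs
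$$(4k+6)u+(k+2)w=(2k+2)(5k+9).$$

Suppose the instance is negative. A resilient reservation has $k+1$ or $k+2$ paths. If it has $k+1$, each costs at least $2u$ and needs capacity at least 3, so the reservation costs at least $6(k+1)u=(2k+2)(6k+9)$.

If it has $k+2$ paths, it uses every arc leaving $s$. By induction on $i$, two of the paths pass through copy $i$, using both its entering arcs and both its leaving arcs. They must join $s_1^i$ to $t_2^i$ and $s_2^i$ to $t_1^i$. It follows that every path costs exactly $2u+w=6k+6$. The two smallest capacities sum to at least 3, so each of the other $k$ is at least 2. The reservation thus costs at least $(6k+6)(2k+3)=(2k+2)(6k+9)$.

An algorithm with ratio below $(6k+9)/(5k+9)$ would therefore decide 2DIV-PATHS. □

These ratios increase to $\frac65$, and $\mathcal B$ runs in polynomial time when $k$ is part of the input. So Theorem 5.1 also implies both halves of [3, Theorem 6.3].

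## 6 Conclusions

The proof of Theorem 4.2 shows where the constant $\frac{15}{14}$ comes from. The inequality $N(N+y)\ge15Xy$ is tight only for the capacities $(2,2,1)$, which are those used in the reduction. If the optimum of Lemma 3.2 has $\ell\ge3$, the same lines give the better bound $O_I\ge\big(1-\frac1{4(\ell+1)}\big)O_B$.

Our argument relies on being free to raise the capacity of any path. It does not address networks with upper bounds on the arcs, or reservations that are not built from disjoint paths.
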